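\documentclass[12pt]{amsart}
\usepackage{fullpage,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sm}{\operatorname{S}}

\title{Highly entangled tensors of small bond dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Derksen and Makam showed that $(\C^n)^{\otimes k}$ contains unit tensors whose geometric entanglement is $k\log_2(n)-O(\log k)$, and asked for explicit examples. We determine how simple such a tensor can be as a matrix product state or a tree tensor network. For fixed $n\geq 2$, bond dimension $O(k^2\log k)$ is enough, by a random construction, and $k^{2-o(1)}$ is necessary. The main result is that every complex unit tensor of bond dimension at most $\chi$ has entanglement at most $k(\log_2(n)-\chi^{-1/2-o(1)})$ as $\chi\to\infty$, in both the spectral and the nuclear measure. The exponent $1/2$ is optimal.
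\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Let $V=V_1\otimes\dots\otimes V_k$, where the $V_i$ are finite dimensional complex Hilbert spaces. Inner products are linear in the first argument, and $\|\cdot\|$ is the euclidean norm, also for matrices. The tensors $v_1\otimes\dots\otimes v_k$ are called {\em pure}. A unit tensor describes a quantum state of $k$ particles, and two standard norms measure how far it is from being pure.

\begin{definition}
The {\em spectral norm} $\|T\|_\sigma$ is the largest value of $|\langle x,T\rangle|$ on pure unit tensors $x$. The {\em nuclear norm} $\|T\|_\star$ is the least value of $\sum_i\|x_i\|$ over all ways of writing $T=\sum_i x_i$ with pure $x_i$. For $\|T\|=1$, put
$$
E(T)=-2\log_2\|T\|_\sigma,\qquad F(T)=2\log_2\|T\|_\star .
$$
\end{definition}

The number $E(T)$ is the geometric measure of entanglement. The two norms are dual, so $E(T)\leq F(T)$, see \cite{DFLW}. Every unit tensor in $(\C^n)^{\otimes k}$ satisfies
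\begin{equation}\label{trivial}
E(T)\leq F(T)\leq (k-1)\log_2(n),
\end{equation}
see \cite[Proposition~1.4]{DM}. Improving on Gross, Flammia and Eisert \cite{GFE}, Derksen and Makam proved in \cite[Corollary~1.6]{DM} that for $n\geq 2$ and $k\geq 21$ some unit tensor satisfies
\begin{equation}\label{DMbound}
E(T)\geq (k-1)\log_2(n)-\log_2(k)-\log_2(\ln k)-2 .
\end{equation}

Their proof compares volumes, and gives no description of $T$ shorter than its $n^k$ entries. They ask for explicit examples \cite[Problem~1.8]{DM}, and give one based on the determinant that falls short of (\ref{trivial}) by an amount of order $k/\log k$. They suggest viewing entanglement as a measure of complexity, and compare their problem with proving lower bounds in algebraic complexity. In this paper we find out how much complexity a large entanglement forces, when complexity is measured by bond dimension.

\subsection{Tensors of small bond dimension}
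By a {\em tree} we mean a rooted tree with leaves $1,\dots,k$ in which every other vertex has two children. The {\em cluster} $I_u$ of a vertex $u$ is the set of leaves below it. For $I\subseteq\{1,\dots,k\}$, let $\rk_I(T)$ be the rank of $T$ as a matrix with rows indexed by the factors in $I$ and columns indexed by the remaining factors.

\begin{definition}
The {\em bond dimension} of $T$ on a tree $\tau$ is $\bd_\tau(T)=\max_u\rk_{I_u}(T)$. We write $\bd(T)$ for its minimum over all trees.
\end{definition}

The tensors with $\bd_\tau(T)\leq\chi$ are the tree tensor network states. If the clusters are the singletons and the sets $\{1,\dots,i\}$, and $\chi\geq n$, they are the matrix product states, or tensor trains. In that case each entry of $T$ is a product of $k$ matrices of size at most $\chi\times\chi$, so $T$ is computed by an algebraic branching program of width $\chi$, see \cite{Nisan}. The number $\log_2\bd(T)$ is the Schmidt-rank width of \cite{VDVB}.

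Our main result shows that a bound on the bond dimension costs a fixed amount of entanglement for each particle.

\begin{theorem}\label{upper}
There is an absolute constant $C$ with the following property. Let $n\geq 2$, $k\geq 1$ and $\chi\geq 16$, and put
$$
\delta(\chi)=\chi^{-1/2}\exp\big(-C\sqrt{\ln\chi\cdot\ln\ln\chi}\,\big).
$$
Then every unit tensor $T\in(\C^n)^{\otimes k}$ with $\bd(T)\leq\chi$ satisfies
$$
E(T)\leq F(T)\leq k\big(\log_2(n)-\delta(\chi)\big).
$$
\end{theorem}

The exponent $1/2$ cannot be improved on any sequence of trees with $k\to\infty$.

\begin{theorem}\label{lower}
Let $n,k\geq2$ and $\chi\geq n$. For every tree $\tau$ there is a unit tensor $T\in(\C^n)^{\otimes k}$ with $\bd_\tau(T)\leq\chi$ and
$$
E(T)\geq k\left(\log_2(n)-4\sqrt{\frac{n\ln\chi}{\chi}}\right)-2\log_2(\chi).
$$
\end{theorem}

These tensors are networks of random isometries, defined in Section~\ref{sec:lower}. The same networks reach the bound of Derksen and Makam, constant included.

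\begin{proposition}\label{reach}
Let $n\geq 2$, $k\geq 21$ and $\chi\geq nk^2\ln k$. On every tree, the random network of bond dimension at most $\chi$ satisfies {\rm(\ref{DMbound})} with probability at least $1-k^{-k/4}$.
\end{proposition}

For fixed $n$, this replaces the $n^k$ entries by the $O(k^5\log^2k)$ parameters of a matrix product state. Together, the three results give the exponent of the bond dimension that is needed for a prescribed entanglement.

\begin{corollary}\label{threshold}
Fix $n\geq 2$ and $0\leq\gamma<1$. Let $\Delta_k=k^{\gamma+o(1)}$ be a sequence with $\Delta_k\geq\log_2(4nk\ln k)$. Then the least value of $\bd(T)$ among unit tensors $T\in(\C^n)^{\otimes k}$ with $E(T)\geq k\log_2(n)-\Delta_k$ is
$$
k^{2-2\gamma+o(1)}.
$$
The same holds with $F$ in place of $E$, and with a prescribed tree for each $k$. In particular, the least bond dimension of a tensor satisfying {\rm(\ref{DMbound})} is $k^{2+o(1)}$.
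\end{corollary}

So the inequality (\ref{DMbound}) certifies a nearly quadratic lower bound on the bond dimension, and no more. Since Theorem~\ref{upper} holds for $F$, the lower bound survives very crude approximation.

\begin{corollary}\label{overlap}
Let $n\geq 2$ and $\chi\geq16$. If $S,T\in(\C^n)^{\otimes k}$ are unit tensors with $E(S)\geq k\log_2(n)-\Delta$ and $\bd(T)\leq\chi$, then
$$
|\langle S,T\rangle|^2\leq 2^{\Delta-k\delta(\chi)} .
$$
\end{corollary}

A family of $k$-qubit states can fail as a resource for measurement based quantum computation for two opposite reasons. It can be too entangled, with $E(T)\geq k-O(\log k)$, as in \cite{GFE}. It can also be too weakly entangled, with Schmidt-rank width $O(\log k)$, as in \cite{VDVB}. Corollary~\ref{threshold} shows that the two classes first meet at width $(2+o(1))\log_2(k)$.

The constructions are the easier half of the paper, and use known tools. Low \cite{Low} showed that states drawn from designs of high order are highly entangled. With the designs of Schuster, Haferkamp and Huang \cite{SHH}, this already leads to examples of some polynomial bond dimension. Lami, De Nardis and Turkeshi \cite{LDT} computed the moments of a single overlap of a random matrix product state, and found that it resembles that of a uniformly random tensor once $\chi\gg k$. We combine the same computation with a moment inequality from \cite{Barvinok,DMcK}. Spectral norms of random matrix product states were studied numerically in \cite{FLN}. All of this work concerns random ensembles. The new point is Theorem~\ref{upper}, which says that no choice of network achieves a better exponent.

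Our examples are random, so they do not settle the deterministic form of \cite[Problem~1.8]{DM}. We also leave open the factor $\chi^{o(1)}$ between our two bounds.

\begin{problem}
Does Theorem~\ref{upper} hold with $\delta(\chi)=c\chi^{-1/2}$ for a constant $c>0$?
\end{problem}

\subsection{Tensors with one large factor}
For a unit tensor $T\in(\C^n)^{\otimes b}\otimes\C^r$ of order $b+1$, the argument behind (\ref{trivial}) gives $F(T)\leq b\log_2(n)$. Equality is possible when $r\geq n^b$. Theorem~\ref{upper} rests on an estimate of the loss for smaller $r$.

\begin{theorem}\label{block}
Let $n\geq 2$, let $b,j,r$ be positive integers with $\binom bj\geq 16r$, and let $0<\theta<1$. Put
$$
\varepsilon=\left(\frac{(\theta/44)^j}{8\sqrt r}\right)^{1/(1-\theta)} .
$$
If $W$ is a Hilbert space of dimension at most $r$, then every unit tensor $T\in(\C^n)^{\otimes b}\otimes W$ satisfies
$$
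E(T)\leq F(T)\leq b\log_2(n)+\log_2(1-\varepsilon).
$$
\end{theorem}

\begin{corollary}\label{blocksharp}
Fix $n\geq2$. Suppose that $r\to\infty$, $b/\ln r\to\infty$ and $b=r^{o(1)}$. Then the largest value of $E(T)$ on unit tensors in $(\C^n)^{\otimes b}\otimes\C^r$ is
$$
b\log_2(n)-r^{-1/2+o(1)} .
$$
\end{corollary}

The closest earlier result we know is the separable ball of Gurvits and Barnum \cite{GB}. For qubits it implies a loss of at least order $r^{-\log_2(3)/2}$, where $\log_2(3)/2\approx0.79$, see Remark~\ref{ball}. To reach the exponent $1/2$, we continue a hermitian form analytically away from the pure tensors on which it is nonnegative.

The complex numbers are essential here. The real multilinear form $\operatorname{Re}(z_1z_2\cdots z_k)$ on $(\R^2)^k=\C^k$ has bond dimension $2$, real spectral norm $1$ and squared length $2^{k-1}$. It therefore attains the real analogue of (\ref{trivial}), see \cite{LNSU}, and Theorem~\ref{upper} is false over $\R$.

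\section{Preliminaries}

To a tensor $T=\sum_{i=1}^rT_i\otimes e_i\in(\C^n)^{\otimes b}\otimes\C^r$ we attach the linear map
$$
A:(\C^n)^{\otimes b}\to\C^r,\qquad Ax=(\langle x,T_1\rangle,\dots,\langle x,T_r\rangle).
$$
Then $\|A\|=\|T\|$, and $\|T\|_\sigma$ is the maximum of $\|Ax\|$ over pure unit tensors $x$. A {\em random pure tensor} is a product of independent uniformly distributed unit vectors. We write $\Ex$ for expectation. For a random pure tensor $x$ we have $\Ex\, xx^*=n^{-b}I$, and hence
\begin{equation}\label{mean}
\Ex\|Ax\|^2=n^{-b}\|T\|^2 .
\end{equation}

The next inequality is in the spirit of \cite{Barvinok}. For $r=1$ it is \cite[Theorem~2.1(b)]{DMcK}, and the proof is the same.

\begin{proposition}\label{moment}
For every integer $t\geq1$, we have
$$
\|T\|_\sigma^{2t}\leq\binom{n+t-1}{t}^b\,\Ex\|Ax\|^{2t},
$$
where $x$ is a random pure tensor.
\end{proposition}

\begin{proof}
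After reordering factors, $x^{\otimes t}$ lies in $Z=(\Sm^t\C^n)^{\otimes b}$. This is an irreducible representation of ${\rm U}(n)^b$ of dimension $\binom{n+t-1}{t}^b$. Let $\Pi$ be the orthogonal projection onto $Z$. By Schur's lemma, $\Ex\,x^{\otimes t}(x^{\otimes t})^*=\Pi/\dim Z$. So for every pure unit tensor $y$,
$$
\dim Z\cdot\Ex\|Ax\|^{2t}=\|A^{\otimes t}\Pi\|^2\geq\|A^{\otimes t}y^{\otimes t}\|^2=\|Ay\|^{2t}.\qedhere
$$
\end{proof}

For $d\leq p$, a {\em random projection} $P:\C^p\to\C^d$ consists of the first $d$ rows of a Haar distributed unitary matrix. For a fixed unit vector $v$, the variable $\|Pv\|^2$ has the beta distribution with parameters $d$ and $p-d$, or is $1$ if $d=p$. Thus
\begin{equation}\label{beta}
\Ex\|Pv\|^{2t}=\prod_{i=0}^{t-1}\frac{d+i}{p+i}\leq\Big(\frac dp\Big)^t\,\prod_{i=0}^{t-1}\Big(1+\frac id\Big).
\end{equation}
The last product is at most $e^{t(t-1)/(2d)}$, and it equals $t!$ when $d=1$.

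A {\em random phase} is a uniformly distributed point of the unit circle. For a vector $z$ and a set $I$ of indices, we write $z^I=\prod_{i\in I}z_i$. The following is a simple case of the moment comparisons of Bonami \cite{Bonami}.

\begin{lemma}\label{phases}
Let $Q=\sum_{|I|=d}c_Iz^I$, where the $z_i$ are independent random phases. Then
$$
\Ex|Q|\geq 2^{-d}\Big(\sum_I|c_I|^2\Big)^{1/2}.
$$
\end{lemma}

\begin{proof}
Distinct monomials are orthonormal, so $\Ex|Q|^2=\sum_I|c_I|^2$. A monomial of $Q^2$ involves at most $2d$ variables, so it equals $z^Iz^J$ for at most $4^d$ pairs $(I,J)$. Applying Cauchy--Schwarz to each coefficient of $Q^2$ gives $\Ex|Q|^4\leq4^d(\Ex|Q|^2)^2$. Now use H\"older's inequality $(\Ex|Q|^2)^3\leq(\Ex|Q|)^2\,\Ex|Q|^4$.
\end{proof}

We also need to control a Taylor coefficient of a function that is small on the real line.

\begin{lemma}\label{lines}
Let $0\leq\eta\leq1$ and $j\geq1$. Let $p(s)=cs^{2j}+(\text{higher terms})$ be a polynomial with
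$$
|p(s)|\leq\eta e^{s^2}\quad(s\in\R),\qquad |p(s)|\leq2e^{|s|^2}\quad(s\in\C).
$$
Then for every $0<\theta<1$ we have $\displaystyle|c|\leq2\eta^{1-\theta}\Big(\frac{2e}{j\theta}\Big)^j$.
\end{lemma}

\begin{proof}
We may assume $\eta>0$. The entire function $\psi(s)=p(s)e^{-s^2}$ also has $c$ as its coefficient of $s^{2j}$. For real $u,v$ it satisfies $|\psi(u)|\leq\eta$ and $|\psi(u+iv)|\leq2e^{2v^2}$. Put $h=\sqrt{j/(2\theta)}$. Hadamard's three lines theorem on the strips $0\leq\pm v\leq h$ gives
$$
|\psi(u+iv)|\leq\eta^{1-|v|/h}\big(2e^{2h^2}\big)^{|v|/h}\qquad(|v|\leq h).
$$
The right side increases with $|v|$. On the circle $|s|=\theta h$ it is therefore at most $2\eta^{1-\theta}e^{j}$. Since $(\theta h)^2=j\theta/2$, Cauchy's estimate on this circle finishes the proof.
\end{proof}

\section{Main results}

\subsection{Upper bounds on entanglement}
We deduce Theorem~\ref{upper} from Theorem~\ref{block} by removing one cluster at a time. The proof of Theorem~\ref{block} is in Section~\ref{sec:block}, and uses only the preliminaries.

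\begin{proposition}\label{peel}
Let $n,b,j,r,\theta,\varepsilon$ be as in Theorem~\ref{block}. If $T\in(\C^n)^{\otimes k}$ and $\bd(T)\leq r$, then
$$
\|T\|_\star^2\leq n^{k-1}(1-\varepsilon)^{\lceil k/(2b)\rceil-1}\|T\|^2 .
$$
\end{proposition}

\begin{proof}
We use induction on $k$. Expanding the first $k-1$ factors in the standard basis writes $T$ as a sum of $n^{k-1}$ orthogonal pure tensors. So $\|T\|_\star^2\leq n^{k-1}\|T\|^2$, which settles the case $k\leq2b$.

Let $k>2b$ and $T\neq0$, and choose a tree $\tau$ with $\bd_\tau(T)\leq r$. Walk down from the root, always to a child with the larger cluster, and stop at the first vertex $u$ with $|I_u|\leq2b$. Then $B=I_u$ satisfies $b\leq|B|\leq2b$. Let $W$ be the space of all contractions $(\phi\otimes{\rm id})T$, where $\phi$ is a linear functional on $(\C^n)^{\otimes B}$. Then $T\in(\C^n)^{\otimes B}\otimes W$ and $\dim W=\rk_B(T)\leq r$.

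We claim that $\bd(T')\leq r$ for all $T'\in W$. Delete from $\tau$ the subtree at $u$, and merge the parent of $u$ with its remaining child. Every cluster of the new tree is $I\setminus B$ for a cluster $I$ of $\tau$ that contains $B$ or is disjoint from $B$. In either case $\phi$ acts on only one side of the matrix that defines $\rk_I(T)$. Hence $\rk_{I\setminus B}(T')\leq\rk_I(T)\leq r$, as claimed.

Since $\binom{|B|}j\geq16r$, Theorem~\ref{block} applies to $T$ as a tensor of order $|B|+1$. It gives a decomposition $T=\sum_ix_i\otimes T_i$ with pure unit tensors $x_i\in(\C^n)^{\otimes B}$ and $T_i\in W$, such that
$$
\Big(\sum_i\|T_i\|\Big)^2\leq n^{|B|}(1-\varepsilon)\|T\|^2 .
$$
The tensors $T_i$ have order $k-|B|\geq k-2b\geq 1$. By induction,
$$
\|T_i\|_\star^2\leq n^{k-|B|-1}(1-\varepsilon)^{\lceil k/(2b)\rceil-2}\|T_i\|^2 .
$$
The proposition follows from $\|T\|_\star\leq\sum_i\|T_i\|_\star$.
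\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Take
$$
r=\chi,\qquad j=\Big\lceil\sqrt{\ln\chi/\ln\ln\chi}\,\Big\rceil,\qquad b=\big\lceil j(16\chi)^{1/j}\big\rceil,\qquad\theta=\frac1{\ln\chi}.
$$
Then $\binom bj\geq(b/j)^j\geq16\chi$. Both $\log_2(n)$ and $-\log_2(1-\varepsilon)$ are at least $\varepsilon$, so Proposition~\ref{peel} gives
$$
F(T)\leq k\log_2(n)-\frac{\varepsilon k}{2b}.
$$
It remains to estimate $\varepsilon/(2b)$. Put $\Lambda=\sqrt{\ln\chi\cdot\ln\ln\chi}$. As $\chi\geq16$, we have $\ln\ln\chi\geq1$ and $1/(1-\theta)\leq1+2\theta\leq2$. Therefore
\begin{align*}
\ln(1/\varepsilon)&\leq\tfrac12\ln\chi+1+2\ln8+2j\ln(44\ln\chi)=\tfrac12\ln\chi+O(\Lambda),\\
\ln(2b)&\leq\ln(4j)+\ln(16\chi)/j=O(\Lambda),
\end{align*}
with absolute constants. So $\varepsilon/(2b)\geq\chi^{-1/2}e^{-C\Lambda}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{overlap}]
By duality, $|\langle S,T\rangle|^2\leq\|S\|_\sigma^2\|T\|_\star^2=2^{F(T)-E(S)}$. Now apply Theorem~\ref{upper} to $T$.
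\end{proof}

\subsection{Lower bounds on entanglement}\label{sec:lower}
Fix integers $n,k\geq2$ and $\chi\geq n$, and a tree $\tau$. Put $d_u=1$ at the root and $d_u=\min(\chi,n^{|I_u|})$ at every other vertex. If $u$ has children $u',u''$, put $p_u=d_{u'}d_{u''}$, so that $d_u\leq p_u$. Choose independent random projections
$$
P_u:\C^{d_{u'}}\otimes\C^{d_{u''}}\to\C^{d_u}.
$$
Define $A_u:(\C^n)^{\otimes I_u}\to\C^{d_u}$ to be the identity at a leaf, and $P_u(A_{u'}\otimes A_{u''})$ otherwise. Then $A_uA_u^*=I$ for all $u$. So the map at the root is $x\mapsto\langle x,T\rangle$ for a unit tensor $T$, which we call the {\em random network}. This map factors through $A_u\otimes{\rm id}$ for every $u$, and hence $\bd_\tau(T)\leq\chi$.

\begin{proposition}\label{network}
For every integer $t\geq1$, the random network satisfies
$$
\frac1t\ln\Ex\big(n^k\|T\|_\sigma^2\big)^t\leq\frac kt\ln\binom{n+t-1}{t}+\frac{\ln(t!)}t+\frac{k(t-1)}{2\chi}.
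$$
\end{proposition}

\begin{proof}
Fix a pure unit tensor $x$, and let $x_u$ be the product of its unit factors indexed by $I_u$. If $u$ has children $u',u''$, then $P_u$, $A_{u'}$ and $A_{u''}$ are independent. By (\ref{beta}),
$$
\Ex\|A_ux_u\|^{2t}=m_u\cdot\Ex\|A_{u'}x_{u'}\|^{2t}\cdot\Ex\|A_{u''}x_{u''}\|^{2t},\qquad m_u=\prod_{i=0}^{t-1}\frac{d_u+i}{p_u+i}.
$$
At the root, $m_u\leq t!\,(d_u/p_u)^t$. At each of the other $k-2$ inner vertices, either $d_u=p_u$ or $d_u=\chi$. In both cases $m_u\leq(d_u/p_u)^te^{t(t-1)/(2\chi)}$. The product of all the ratios $d_u/p_u$ telescopes to $n^{-k}$. Hence
$$
\Ex|\langle x,T\rangle|^{2t}\leq n^{-kt}\,t!\,e^{kt(t-1)/(2\chi)} .
$$
Average this over $x$, and apply Proposition~\ref{moment} with $b=k$ and $r=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Take $t=\lceil\sqrt{n\chi\ln\chi}\,\rceil$. Since $2\leq n\leq\chi$, we have $t+1\leq\chi^2$. Also $\binom{n+t-1}t\leq(t+1)^n$ and $t!\leq t^t$. By Proposition~\ref{network}, some realization of $T$ satisfies
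$$
\ln\big(n^k\|T\|_\sigma^2\big)\leq\frac{2kn\ln\chi}{t}+2\ln\chi+\frac{k(t-1)}{2\chi}\leq2\ln\chi+\frac52\,k\sqrt{\frac{n\ln\chi}\chi}.
$$
Divide by $\ln2$, and note that $5/(2\ln2)<4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{reach}]
Put $N=nk\ln k$ and $t=\lceil N\rceil$. The inequality (\ref{DMbound}) says that $n^k\|T\|_\sigma^2\leq4N$. We have $\ln k\geq3.04$ and $N\geq127$. We bound the three terms in Proposition~\ref{network}.

First, $\binom{n+t-1}t\leq\binom{n+t}n\leq(e(1+t/n))^n$. The function $(1+\ln(1+z))/z$ decreases for $z>0$, and $t/n\geq k\ln k$. So the first term is at most
$$
\frac{1+\ln(1+k\ln k)}{\ln k}\leq1+\frac{1+\ln(\ln k+0.05)}{\ln k}\leq1.71 .
$$
Next, $t!\leq e\sqrt t\,(t/e)^t$ shows that the second term is at most $\ln N-0.96$. The third term is at most $1/2$, because $\chi\geq kN$.

The sum is at most $\ln N+1.25\leq\ln(4N)-1/8$. By Markov's inequality, (\ref{DMbound}) fails with probability at most $e^{-t/8}\leq k^{-k/4}$.
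\end{proof}

\subsection{The least bond dimension}

\begin{proof}[Proof of Corollary~\ref{threshold}]
Fix $0<\kappa<2-2\gamma$. For $\chi=\lceil k^{2-2\gamma-\kappa}\rceil$ we have $k\delta(\chi)=k^{\gamma+\kappa/2-o(1)}$, which exceeds $\Delta_k$ for large $k$. By Theorem~\ref{upper}, no unit tensor with $\bd(T)\leq\chi$ then has $F(T)\geq k\log_2(n)-\Delta_k$.

For the converse, let the tree be given. If $\gamma=0$, Proposition~\ref{reach} supplies a tensor with $E(T)\geq k\log_2(n)-\Delta_k$ and bond dimension at most $\lceil nk^2\ln k\rceil$. If $\gamma>0$, Theorem~\ref{lower} with $\chi=\lceil k^{2-2\gamma+\kappa}\rceil$ supplies a tensor with
$$
k\log_2(n)-E(T)\leq k^{\gamma-\kappa/2+o(1)}+O(\log k),
$$
and this is at most $\Delta_k$ for large $k$. Since $\kappa$ can be arbitrarily small and $E\leq F$, all the assertions follow.
\end{proof}

\section{Tensors with one large factor}\label{sec:block}

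Let $n,b,j,r,\theta,\varepsilon$ be as in Theorem~\ref{block}. Take a tensor in $(\C^n)^{\otimes b}\otimes W$ of spectral norm $1$, and let $A$ be its linear map, which has rank at most $r$. Define $\eta$ by
$$
\|A\|^2=n^b(1-\eta).
$$
Then $0\leq\eta\leq1$ by (\ref{mean}). We have to show that $\eta\geq\varepsilon$. Consider the hermitian form
$$
K(y,y')=\langle y,y'\rangle-\langle Ay,Ay'\rangle
$$
on $(\C^n)^{\otimes b}$. Let $U=U_1\otimes\dots\otimes U_b$, with independent Haar distributed $U_i\in{\rm U}(n)$. For all pure tensors $y,y'$ we have
\begin{equation}\label{form}
K(y,y)\geq0,\qquad\Ex K(Uy,Uy)=\eta\|y\|^2,\qquad|K(y,y')|\leq2\|y\|\|y'\| .
\end{equation}

The first two properties say that $K$ has average size $\eta$ on the diagonal. On the other hand, the small rank of $A$ forces $K$ to have size about $r^{-1/2}$ on pairs of pure tensors that differ in a few factors. We make this precise first, and then compare the two sizes by Lemma~\ref{lines}.

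For $I\subseteq\{1,\dots,b\}$, let $e_I$ be the basis tensor with $e_2$ in the positions of $I$ and $e_1$ elsewhere. Let $\alpha_1,\dots,\alpha_b,\beta_1,\dots,\beta_b$ be random phases, independent of each other and of $U$. Define
$$
Q=\sum_{|I|+|J|=2j}\alpha^I\,\overline\beta^{J}\,K(Ue_I,Ue_J).
$$
The lower bound on $Q$ uses the rank argument of Welch \cite{Welch}.

\begin{lemma}\label{large}
If $\eta\leq1/2$, then $\displaystyle\Ex|Q|\geq\frac1{4\sqrt r}\Big(\frac b{4j}\Big)^j$.
\end{lemma}

\begin{proof}
Put $L=\binom bj$, and let $G$ be the Gram matrix of the $L$ vectors $AUe_I$ with $|I|=j$. It is positive semidefinite of rank at most $r$, so $\|G\|\geq\tr(G)/\sqrt r$. By (\ref{mean}), $\Ex\tr(G)=L(1-\eta)\geq L/2$. The matrix $M=(K(Ue_I,Ue_J))_{|I|=|J|=j}$ is the identity minus $G$. Since $L\geq16r$, we get
$$
\Ex\|M\|\geq\Ex\|G\|-\sqrt L\geq\frac L{2\sqrt r}-\sqrt L\geq\frac L{4\sqrt r}.
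$$
For fixed $U$, the polynomial $Q$ is a combination of distinct squarefree monomials of degree $2j$ in the independent phases $\alpha_i,\overline{\beta_i}$. Its coefficients include all entries of $M$. So Lemma~\ref{phases} gives $\Ex|Q|\geq4^{-j}\,\Ex\|M\|$. Finally, $L\geq(b/j)^j$.
\end{proof}

\begin{lemma}\label{small}
We have $\displaystyle\Ex|Q|\leq2\eta^{1-\theta}\Big(\frac{4eb}{j\theta}\Big)^j$.
\end{lemma}

\begin{proof}
Let $\zeta$ be one more independent random phase. For $s\in\C$, put
$$
w_i=\frac{\zeta\alpha_i+\overline\zeta\beta_i}{\sqrt{2b}},\qquad y(s)=\bigotimes_{i=1}^b(e_1+sw_ie_2)=\sum_Is^{|I|}w^Ie_I .
$$
Let $\omega=\overline Q/|Q|$, with $\omega=1$ if $Q=0$. It depends on $U,\alpha,\beta$ but not on $\zeta$. Define
$$
p(s)=\Ex\Big[\omega\,\zeta^{-2j}\,K\big(Uy(s),Uy(\overline s)\big)\Big].
$$
As $K$ is conjugate linear in its second argument,
$$
K\big(Uy(s),Uy(\overline s)\big)=\sum_{I,J}s^{|I|+|J|}\,w^I\,\overline w^J\,K(Ue_I,Ue_J),
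$$
so $p$ is a polynomial in $s$.

We compute its lowest term. Put $d=|I|+|J|$. Then $w^I\overline w^J$ is a Laurent polynomial in $\zeta$ with highest term $(2b)^{-d/2}\alpha^I\overline\beta^J\zeta^d$. After multiplication by $\zeta^{-2j}$, averaging over $\zeta$ kills all terms with $d<2j$, and keeps only this highest term when $d=2j$. Hence
$$
p(s)=(2b)^{-j}\,\Ex|Q|\cdot s^{2j}+(\text{higher terms}).
$$

Next we check the hypotheses of Lemma~\ref{lines}. Given $\zeta$, the $w_i$ are independent with $\Ex|w_i|^2=1/b$. Therefore
$$
\Ex\|y(s)\|^2=\Ex\prod_{i=1}^b\big(1+|s|^2|w_i|^2\big)=\Big(1+\frac{|s|^2}b\Big)^b\leq e^{|s|^2}.
$$
The tensors $y(s)$ and $y(\overline s)$ are pure and have equal length. So the last property in (\ref{form}) gives $|p(s)|\leq2e^{|s|^2}$ for all complex $s$. For real $s$ the two tensors coincide. As $U$ is independent of $y(s)$, the first two properties in (\ref{form}) give
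$$
|p(s)|\leq\Ex K\big(Uy(s),Uy(s)\big)=\eta\,\Ex\|y(s)\|^2\leq\eta e^{s^2}.
$$
Lemma~\ref{lines} now yields $(2b)^{-j}\,\Ex|Q|\leq2\eta^{1-\theta}(2e/(j\theta))^j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{block}]
If $\eta>1/2$, then certainly $\eta\geq\varepsilon$. Otherwise Lemmas~\ref{large} and~\ref{small} give
$$
\eta^{1-\theta}\geq\frac1{8\sqrt r}\Big(\frac\theta{16e}\Big)^j,
$$
and again $\eta\geq\varepsilon$, because $16e<44$. So every $S\in(\C^n)^{\otimes b}\otimes W$ with $\|S\|_\sigma=1$ satisfies $\|S\|^2\leq n^b(1-\varepsilon)$. For a unit tensor $T$, duality gives
$$
\|T\|_\star^2=\max_{\|S\|_\sigma=1}|\langle T,S\rangle|^2\leq n^b(1-\varepsilon).\qedhere
$$
\end{proof}

\begin{proof}[Proof of Corollary~\ref{blocksharp}]
Put $a=b/\ln(16r)$ and $j=\lceil\ln(16r)/\ln a\rceil$. Then $a\to\infty$ and $j=o(\ln r)$. For large $r$ we have $b/j\geq a$, so $\binom bj\geq a^j\geq16r$. For each fixed $\theta$, Theorem~\ref{block} shows that every unit tensor satisfies
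$$
b\log_2(n)-E(T)\geq r^{-1/(2-2\theta)-o(1)} .
$$
Here $\theta$ can be arbitrarily small.

Conversely, $r\leq n^b$ for large $r$. Let $P:(\C^n)^{\otimes b}\to\C^r$ be a random projection, and let $T$ be the unit tensor whose linear map is $P/\sqrt r$. Put $t=\lceil\sqrt r\,\rceil$. By Proposition~\ref{moment} and (\ref{beta}), some realization satisfies
$$
\ln\big(n^b\|T\|_\sigma^2\big)\leq\frac{bn\ln(t+1)}t+\frac{t-1}{2r}=r^{-1/2+o(1)} .\qedhere
$$
\end{proof}

\begin{remark}\label{ball}
Here is the comparison with \cite{GB}, which is not used above. For $b$ qubits, Gurvits and Barnum show that the hermitian matrices within euclidean distance $c(2/3)^{b/2}$ of the identity are separable, for an absolute constant $c>0$. The matrix of $K$ pairs nonnegatively with separable matrices, so
$$
2^b\eta=\tr(K)\geq c(2/3)^{b/2}\|K\| .
$$
If $2^b=2r$, then $K$ is the identity on a subspace of dimension at least $2^{b-1}$, and we get $\eta\geq c'r^{-\log_2(3)/2}$. Used in the induction of Proposition~\ref{peel}, this would force bond dimension about $k^{1.26}$ for (\ref{DMbound}), in place of $k^{2-o(1)}$.
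\end{remark}

\end{document}
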